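\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\PP}{\mathcal P}
\newcommand{\dd}{\mathbf d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}

\title{\LARGE\bf Weak Equilibria of Drift-Controlled Mean Field Games with Volatility-Uncertain Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies continuous-time mean field games in which the covariance of the common noise is only known to lie in a compact convex set, and every agent guards against its own worst case. The agents control the drift of a diffusion with nondegenerate additive private noise, and the common noise enters additively or through the coefficients. The data are bounded, uniformly continuous and regular in the state, and the Hamiltonian is $C^{1,1}$ with a unique minimizer. For every horizon, and without monotonicity, we prove that a Markov perfect equilibrium exists in weak form: the agents share an auxiliary public signal, whose law may be ambiguous, while the set of laws of the common noise is exactly the prescribed one. If the drift is Lipschitz in the measure, we also design decentralized strategies that use no such signal and form an $\varepsilon$-Nash equilibrium of large finite games. An example shows that strict Lasry--Lions monotonicity does not give uniqueness, however small the uncertainty.
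\end{abstract}

\section{Introduction}

\subsection{Mean field games with common noise}

Mean field game (MFG) theory \cite{HMC,LL} describes the equilibria of many small competing agents through the distribution of their states. A shock that hits all agents makes this distribution random, and the usual fixed point argument loses its compactness. Carmona, Delarue and Lacker \cite{CDL} overcame this by weakening the notion of solution: an equilibrium exists in great generality if it may carry public randomness beyond the common noise. Under the Lasry--Lions monotonicity condition the equilibrium is unique, and for smooth data it is described by a master equation \cite{CDLL}. In both theories the agents know the law of the common noise.

\subsection{Common noise of unknown volatility}

Huang, Wang and Yong \cite{HWY} dropped this assumption. In their linear-quadratic model, an adversary who sees all the noises chooses the volatility of the common noise and pays a quadratic penalty. The agents cooperate. Assuming convexity and the solvability of a consistency system, they obtain decentralized strategies within $O(N^{-1/2})$ of the robust social optimum.

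A team has one cost, so it has to face only one worst case. We ask whether an equilibrium exists when the agents compete. We consider nonlinear models and the pointwise volatility constraint of \cite{ALP,Lyons,Peng}. If $x$ is the state of an agent, $z$ the common noise and $m$ the distribution, the value should formally satisfy
\begin{equation}\label{master}
\partial_tU+\tfrac12\Delta_xU+H(t,z,m,x,D_xU)+\mathcal L_mU
+\tfrac12\max_{\gamma\in\Gamma_t}\tr(\gamma D_z^2U)=0,
\end{equation}
where $\mathcal L_m$ is the usual transport term in $m$. The maximizing covariance depends on $x$. Thus agents in different states evaluate the same population under different, and in general mutually singular, laws. The population has to be consistent under all these laws at once.

To our knowledge, no existence theorem for arbitrary horizons is available for such games. Huang and Huang \cite{HH} treat linear-quadratic games with an unknown drift. Delarue and Lavigne \cite{DL} treat nonlinear games with an entropy penalty, which confines the adversary to absolutely continuous laws and so excludes changes of volatility. The games of \cite{LNP,LZZZ} and the cooperative problem of \cite{LaNP} are set in discrete time. Related continuous-time works concern mean field limits under $G$-expectation \cite{Gmf}, linear-quadratic games driven by a rough path \cite{FGHT}, and local-in-time solutions of general master equations \cite{MZZ}.

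\subsection{Outline of the analysis and comparison}

We do not solve \eqref{master}. Our analysis differs from earlier work in three respects.

\medskip
(i) In \cite{HWY} the consistency system is a forward-backward equation under one probability. Here the backward equation is replaced by a supermartingale inequality under every prior, with equality along the worst case of each agent. This parallels second order backward equations \cite{STZ}.

\medskip
(ii) As in \cite{CDL}, we discretize the common noise and pass to the limit. However, limits taken under different priors need not fit together. We therefore make the value function part of the public state, a device from discrete-time games \cite{APS,DGMM}, and take as priors \emph{all} laws that satisfy the inequalities. Dynamic consistency is then automatic. What remains is to show that each agent's value is attained.

\medskip
(iii) Taking worst cases creates kinks in the value function, and an adversary who watches an agent could try to keep a kink at the agent's position. We show that a semiconvexity bound survives arbitrarily many worst-case operations, and that the agent spends zero time on the kinks whatever the adversary does.

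\medskip
Under hypotheses (H1) and (H2) of Section 2, our contributions are the following.

\medskip
(1) A weak equilibrium exists for every horizon and initial distribution. Its feedback is optimal from every public and private state, and a worst case exists there (Theorem \ref{exist}). The equilibrium uses a public signal whose law may be ambiguous.

\medskip
(2) If the drift is also Lipschitz in the measure, the $N$-agent game has decentralized $\varepsilon$-Nash equilibria for large $N$. They need no signal, and the adversary may watch all agents (Theorem \ref{nash}).

\medskip
(3) Strictly monotone games can have two equilibria, for an arbitrarily short volatility interval (Theorem \ref{nonunique}).

\medskip
Section 2 formulates the game. Section 3 designs strategies on a finite tree, and Section 4 studies the value along the path of one agent. Sections 5, 6 and 7 prove (1), (2) and (3). Section 8 lists open questions.

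\section{Problem formulation}

Let $\mathcal M$ be the set of probability measures on $\R^d$, with the metric
$\dd(m,m')=\sup\int\varphi\,d(m-m')$, the supremum being over $1$-Lipschitz $\varphi$ with $|\varphi|\le1$. We write
\[
\theta=(t,z,m)\in\Theta:=[0,T]\times\R^{d_0}\times\mathcal M
\]
and give $\Theta$ the sum metric $\dist$. The bracket $\langle\cdot,\cdot\rangle$ denotes integration over $\R^d$, and $[\cdot,\cdot]$ quadratic covariation. Constants $c$ and moduli of continuity $\varpi$ depend only on the data and may change from line to line. Moduli are taken bounded and concave.

Let $\Gamma_t$, $t\in[0,T]$, be uniformly bounded, nonempty, compact convex sets of nonnegative definite $d_0\times d_0$ matrices, such that $G_t(M)=\max_{\gamma\in\Gamma_t}\tr(\gamma M)$ is Borel in $t$. A \emph{$\Gamma$-martingale} is a continuous martingale $B$ with deterministic initial value and $d[B,B]_s=\gamma_s\,ds$, $\gamma_s\in\Gamma_s$. Equivalently, $B$ is a continuous square-integrable martingale and
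\begin{equation}\label{Gmart}
B_s^TMB_s-\int^sG_r(M)\,dr\quad\text{is a supermartingale for every symmetric }M.
\end{equation}
Let $\Q(t,z)$ be the set of laws of $\Gamma$-martingales on $[t,T]$ with $B_t=z$. We have $\E\sup_{r\le\tau\le s}|B_\tau-B_r|^4\le c(s-r)^2$, so by \eqref{Gmart} this set is compact.

\subsection{The finite population}

Agent $i$ takes actions in a compact metric space $A$ and evolves by
\begin{equation}\label{dyn}
dX^i_s=b(\theta^N_s,X^i_s,\alpha^i_s)\,ds+dW^i_s,\qquad
\theta^N_s=(s,B_s,\mu^N_s),\qquad \mu^N_s=\frac1N\sum_{j=1}^N\delta_{X^j_s}.
\end{equation}
Here $B_0=0$ and the $X^i_0$ are independent with law $m_0$. We use the Girsanov formulation, as in \cite{CL}. A \emph{basic scenario} is a filtered probability space $(\Omega,\mathbb F,P)$ carrying a Brownian motion $X$ and a $\Gamma$-martingale $B$ with $[B,X]=0$. For a bounded progressive process $\beta$, let $P^\beta$ have density $\exp(\int\beta\cdot dX-\frac12\int|\beta|^2ds)$, so that $X$ has drift $\beta$ under $P^\beta$.

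Take $X=(X^1,\dots,X^N)$. A strategy is a progressively measurable $A$-valued function of the paths of $(X,B)$. For a profile $\alpha$, let $P^\alpha$ be the measure with the drifts in \eqref{dyn}. The robust cost of agent $i$ is
\[
J_i^{\rm wo}(\alpha)=\sup_{\text{basic scenarios}}\E^\alpha\Big[\int_0^Tf(\theta^N_s,X^i_s,\alpha^i_s)\,ds+g(\theta^N_T,X^i_T)\Big].
\]
As in \cite{HWY}, the volatility may depend on the centralized information. A strategy is \emph{decentralized} if it uses only $X^i$ and $B$. A profile is \emph{$\varepsilon$-Nash} if no agent can lower its robust cost by more than $\varepsilon$ with any strategy, decentralized or not.

Set $H(\theta,x,p)=\min_{a\in A}\{b(\theta,x,a)\cdot p+f(\theta,x,a)\}$. The following hypotheses are in force throughout.

\medskip
\textbf{(H1)} The functions $b,f,g$ are bounded and uniformly continuous. They are Lipschitz in $x$, uniformly in the other variables.

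\medskip
\textbf{(H2)} The minimum in $H$ is attained at a unique point $\hat a(\theta,x,p)$. Uniformly in $\theta$, the function $g$ is $C^{1,1}$ in $x$, and $H$ is $C^{1,1}$ in $(x,p)$ on $\R^d\times\{|p|\le r\}$ for every $r$.

\medskip
By compactness of $A$, the maps $\hat a$ and $\hat b(\theta,x,p)=b(\theta,x,\hat a(\theta,x,p))$ are continuous.

\begin{remark}
The hypotheses hold for $b=b_0(\theta,x)+a$ and $f=f_0(\theta,x)+\frac12|a|^2$ on a compact convex $A\subset\R^d$, if $b_0,f_0,g$ are bounded, uniformly continuous and have two bounded derivatives in $x$. Additive common noise, $dY^i=b\,ds+dW^i+\varsigma\,dB$, reduces to \eqref{dyn} by setting $X^i=Y^i-\varsigma B$. The model of \cite{HWY}, which has unbounded data and controlled diffusions, is not covered.
\end{remark}

We shall often condition on the whole private path. Throughout, $\mathbb G$ denotes the filtration $\G_s=\F_s\vee\sigma(X_r:r\le T)$.

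\begin{lemma}\label{cond}
Let $X$ be an $\mathbb F$-Brownian motion on $[t,T]$.

{\rm(i)} An $\mathbb F$-adapted process $B$ forms a basic scenario with $X$ if and only if it is a $\Gamma$-martingale for $\mathbb G$.

{\rm(ii)} If $R$ is an $\mathbb F$-adapted square-integrable $\mathbb G$-supermartingale, then $\E^\beta[R_T-R_t]\le0$ for every bounded progressive $\beta$. Equality holds if $R$ is a $\mathbb G$-martingale.
\end{lemma}

\begin{proof}
(i) A bounded function $F$ of the increments of $X$ after time $r$ has the form $\E F+\int_r^T\eta\cdot dX$. If $[B,X]=0$, then $\E[F(B_s-B_r)\mid\F_r]=0$ for $s>r$, so $B$ is a $\mathbb G$-martingale. Conversely, a $\mathbb G$-martingale satisfies $\E[(B_s-B_r)(X_s-X_r)^T\mid\F_r]=0$, so $[B,X]=0$.

(ii) Let $Z$ be the density process. If $\beta$ is a simple process on a partition $(s_j)$, then $Z_{s_{j+1}}$ is $\G_{s_j}$-measurable. Hence
\[
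\E^\beta[R_{s_{j+1}}-R_{s_j}]=\E[Z_{s_{j+1}}(R_{s_{j+1}}-R_{s_j})]\le0 .
\]
In general, approximate $\beta$ by uniformly bounded simple processes. The densities then converge in $L^2$. For the last claim apply this to $\pm R$.
\end{proof}

\subsection{The mean field game}

Let $\K$ be a compact metric space of signals, and let $E\subset\Theta\times\K$ be a closed set of \emph{public states}. A \emph{public path} from $e=(t,z,m,u)\in E$ is a path
\[
e_s=(\theta_s,u_s)=(s,B_s,m_s,u_s)\in E,\qquad t\le s\le T,\qquad e_t=e,
\]
with $B,m$ continuous and $u$ left-continuous with right limits. For each $e\in E$ let $\PP(e)$ be a set of laws of such paths, called priors.

A \emph{scenario at $(e,x)$} is a law $P$ of a public path and a process $X$ with two properties. First, $X$ is a $d$-dimensional Brownian motion in their joint filtration, with $X_t=x$. Second, the conditional law of the public path given $X$ lies in $\PP(e)$ almost surely. By Lemma \ref{cond}(i), this extends the notion of basic scenario. A strategy $\alpha$ is a progressively measurable $A$-valued function of both paths. Its cost is
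\[
J(\alpha,P)=\E^\beta\Big[\int_t^Tf(\theta_s,X_s,\alpha_s)\,ds+g(\theta_T,X_T)\Big],\qquad\beta_s=b(\theta_s,X_s,\alpha_s).
\]

\begin{definition}\label{defeq}
A \emph{weak equilibrium} consists of $\K$, $E$, $(\PP(e))_{e\in E}$ and a Borel feedback $\hat\alpha:E\times\R^d\to A$, such that $\PP$ has a Borel graph and the following hold for every $e=(t,z,m,u)\in E$.
\begin{itemize}
\item[(E1)] \emph{Dynamic consistency.} If $P\in\PP(e)$ and $s\ge t$, the conditional law of the path on $[s,T]$ given the path on $[t,s]$ lies in $\PP(e_s)$ almost surely. Replacing it by any measurable choice from $\PP(e_s)$ gives an element of $\PP(e)$.
\item[(E2)] \emph{Prescribed uncertainty.} Under each $P\in\PP(e)$, $B$ is a $\Gamma$-martingale in the filtration of the public path. The set of laws of $B$ under $\PP(e)$ is exactly $\Q(t,z)$.
\item[(E3)] \emph{Mean field consistency.} Under each $P\in\PP(e)$, almost surely and in the sense of distributions,
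$\partial_sm_s=\frac12\Delta m_s-\dv\big(m_s\,b(\theta_s,\cdot,\hat\alpha(e_s,\cdot))\big)$.
\item[(E4)] \emph{Optimality.} For every $x$, the strategy $\hat\alpha(e_s,X_s)$ minimizes $\sup_PJ(\alpha,P)$, where $P$ runs over the scenarios at $(e,x)$.
\end{itemize}
The equilibrium \emph{starts from} $\theta$ if $(\theta,u)\in E$ for some $u$. It is \emph{signal-free} if $\K$ is a point.
\end{definition}

\begin{remark}
Condition (E1) is the stability condition of \cite{NvH} at deterministic times. By (E2), the signal never excludes a future volatility, so the adversary cannot commit to one. The signal does not enter $b,f,g$. It plays the role of the extra randomness in \cite{CDL}, but its law may be ambiguous, like the devices in \cite{RS}. This is to be expected, because in our approximations it is read off the fine structure of $B$, whose law is ambiguous.
\end{remark}

\section{Decentralized strategy design on a finite tree}

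\subsection{The consistency system}

Fix $n$, and put $h=T/n$ and $t_k=kh$. Choose a Borel map $q$ from $\R^{d_0}$ onto a finite set $\Lambda\subset\R^{d_0}$, with $|q(y)-y|\le h^2$ for $|y|\le1$ and $q(y)=0$ otherwise. Let $\Pi_k$ be the set of laws of $q(B_{t_{k+1}})$ under $\Q(t_k,0)$.

Fix a root $(t,z,m)$ with $t=t_{k_0}$. A node of level $k\in\{k_0,\dots,n\}$ is a word $\nu\in\Lambda^{k-k_0}$, and $z^\nu$ is $z$ plus the sum of its letters. For a node of level $k<n$ we consider, on $[t_k,t_{k+1}]$,
\begin{align}
&\partial_su^\nu+\tfrac12\Delta u^\nu+H(\theta^\nu,x,Du^\nu)=0,
&&u^\nu_{t_{k+1}}(x)=\sup_{\pi\in\Pi_k}\sum_{l\in\Lambda}\pi(l)\,u^{\nu l}_{t_{k+1}}(x),\label{HJ}\\
&\partial_sm^\nu=\tfrac12\Delta m^\nu-\dv\big(m^\nu\,\hat b(\theta^\nu,x,Du^\nu)\big),
&&m^{\nu l}_{t_{k+1}}=m^\nu_{t_{k+1}}.\label{FP}
\end{align}
Here $\theta^\nu=(t_k,z^\nu,m^\nu_{t_k})$ and $m^\emptyset_t=m$. At the leaves, $u^\nu_T=g(\theta^\nu,\cdot)$. Along each branch, $m^\nu$ is the flow of marginals of the diffusion with the indicated drift. For bounded Lipschitz terminal data, the equation in \eqref{HJ} has a unique bounded Lipschitz solution, which is classical for $s<t_{k+1}$ \cite{LSU}.

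Parabolic smoothing gives no bound uniform in $n$, since the supremum may create a kink at each step. The next lemma, based on Bernstein's method, gives a one-sided bound.

\begin{lemma}\label{semi}
There are $L$ and $\kappa$, independent of $n$ and of the root, with the following property. For any choice of the measures in the $\theta^\nu$, the solution of \eqref{HJ} takes values in
\[
\K:=\{u:\R^d\to\R:\ |u|\le L,\ |Du|\le L,\ D^2u\ge-\kappa I\}.
\]
Moreover, $\|u^\nu_s-u^\nu_r\|_\infty\le c\sqrt h$ for $r,s\in[t_k,t_{k+1}]$.
\end{lemma}

\begin{proof}
Consider one step, and suppose first that $H$ and the terminal datum have been mollified. Put $\mathcal L=\partial_s+\frac12\Delta+H_p\cdot D$. Differentiating the equation gives
\[
\mathcal L|Du|^2=|D^2u|^2-2H_x\cdot Du,\qquad |H_x|\le c(1+|p|).
\]
By the maximum principle, going backward over the step multiplies $1+\|Du\|_\infty^2$ by at most $e^{ch}$ and adds at most $ch$ to $\|u\|_\infty$. Suprema of averages increase neither norm. This gives $L$.

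Let $\lambda$ bound the Hessian of $H$ in $(x,p)$ for $|p|\le L+1$. For a unit vector $v$, differentiating twice gives $\mathcal Lu_{vv}\le\lambda(1+|D^2u|^2)$. Therefore
\begin{equation}\label{bern}
\mathcal L\big(\lambda|Du|^2-u_{vv}\big)\ge-c .
\end{equation}
Let $\mathcal S_\kappa$ be the set of $L$-Lipschitz functions such that $u_{vv}\ge\lambda|Du|^2-\kappa$ in distributions for all unit $v$. By \eqref{bern}, $u_{t_{k+1}}\in\mathcal S_\kappa$ implies $u_s\in\mathcal S_{\kappa+ch}$ on the step.

The set $\mathcal S_\kappa$ is convex and translation invariant. It is closed under locally uniform convergence, by weak lower semicontinuity of the $L^2$ norm. Hence it is stable under mollification, and the comparison principle lets us remove the smoothing.

The set $\mathcal S_\kappa$ is also stable under maxima. Indeed, $w=\max(u^1,u^2)$ is semiconvex, so the singular part of $w_{vv}$ is nonnegative. At almost every point all three functions are twice differentiable. If $w=u^1$ at such a point, then $w-u^1$ has a minimum there, so $Dw=Du^1$ and $w_{vv}\ge u^1_{vv}$.

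Thus the operation in \eqref{HJ} preserves $\mathcal S_\kappa$ with no loss. Since $g(\theta,\cdot)\in\mathcal S_{\kappa_0}$ for some $\kappa_0$, we may take $\kappa=\kappa_0+cT$. The last claim follows from Duhamel's formula, because $H(\theta^\nu,x,Du^\nu)$ is bounded.
\end{proof}

From now on $\K$ is this set, which is compact for locally uniform convergence. For $u\in\K$, let $Du(x)$ be the element of least norm in the subdifferential $\partial u(x)$. This is a Borel function of $(u,x)$. By the corresponding fact for convex functions \cite[Theorem 24.5]{Rock},
\begin{equation}\label{grad}
u^j\to u\text{ in }\K,\quad x^j\to x,\quad u\text{ differentiable at }x
\quad\Longrightarrow\quad Du^j(x^j)\to Du(x).
\end{equation}

\begin{proposition}\label{tree}
For every root, the system \eqref{HJ}--\eqref{FP} has a solution. Every solution satisfies
\begin{equation}\label{terminal}
\|u^\emptyset_t-g((T,z,m),\cdot)\|_\infty\le\varpi(T-t).
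\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal C$ be the set of measures that can be coupled with $m$ at mean distance at most $T\|b\|_\infty+\sqrt{dT}$. It is convex and compact. Given an element of $\mathcal C$ for each node, insert it in $\theta^\nu$, solve \eqref{HJ} backward and \eqref{FP} forward, and return the measures $m^\nu_{t_k}\in\mathcal C$. If the inputs converge, the $u^\nu$ converge uniformly by comparison. The drifts then converge boundedly by \eqref{grad}, and the outputs converge by Girsanov's theorem. Schauder's theorem gives a fixed point.

Let $w$ solve the backward heat equation with $w_T=g((T,z,m),\cdot)$, and put $\epsilon^\nu=\|u^\nu_{t_k}-w_{t_k}\|_\infty$. Then
\[
\epsilon^\nu\le ch+\sup_{\pi\in\Pi_k}\sum_l\pi(l)\epsilon^{\nu l},
\]
and $\epsilon^\nu\le\varpi(|z^\nu-z|+c\sqrt{T-t})$ at the leaves. Any choice of $\pi$ at all nodes is realized by a $\Gamma$-martingale. For an increment $y$ of such a martingale over one step,
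\begin{equation}\label{quant}
\E|q(y)-y|\le h^2+\E|y|^4\le ch^2 .
\end{equation}
So the mean of $|z^\nu-z|$ over the leaves is at most $c\sqrt{T-t}$. Since $\|w_t-w_T\|_\infty\le c\sqrt{T-t}$, we obtain \eqref{terminal}.
\end{proof}

\subsection{The strategy and its worst case}

Fix a solution with $t<T$. Given a path $B$ with $B_t=z$, let $\nu_k$ be the word of its quantized increments up to $t_k$. For $s\in(t_k,t_{k+1}]$ set
\[
(\theta^n_s,m^n_s,u^n_s)=(\theta^{\nu_k},m^{\nu_k}_s,u^{\nu_k}_s),
\]
and use the root values at $s=t$. These processes are adapted to $B$. By \eqref{quant} and the fourth moment bound, for every $\Gamma$-martingale,
\begin{equation}\label{close}
\E\Big[\sup_s\dist\big(\theta^n_s,(s,B_s,m^n_s)\big)+\dist\big(\theta^{\nu_n},(T,B_T,m^n_T)\big)\Big]\le ch^{1/4}.
\end{equation}
The decentralized strategy, and the drift it has in the tree model, are
\begin{equation}\label{strategy}
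\check\alpha_s=\hat a\big(\theta^n_s,X_s,Du^n_s(X_s)\big),\qquad\check\beta_s=b(\theta^n_s,X_s,\check\alpha_s).
\end{equation}

In \eqref{HJ} the adversary knows the state at the \emph{end} of a step. A real adversary must act at its beginning. Part (ii) below resolves this by shifting the value function by one step.

\begin{proposition}\label{verif}
{\rm(i)} In every basic scenario with a $d$-dimensional $X$,
\[
\E^{\check\beta}\Big[\int_t^Tf(\theta^n_s,X_s,\check\alpha_s)\,ds+g(\theta^{\nu_n},X_T)\Big]\le\E\,u^\emptyset_t(X_t).
\]

{\rm(ii)} Let $X$ be a block of $d$ coordinates of a Brownian motion $\mathbf X$ with given initial law. There is a basic scenario $(\mathbf X,B)$ with the following property. For every bounded progressive drift of $\mathbf X$, with $X$-block $\beta$, and with $p_s=Du^n_{s+h}(X_s)$,
\begin{equation}\label{greedy}
\Big|\E^\beta\Big[\int_t^{T-h}\big(H(\theta^n_{s+h},X_s,p_s)-\beta_s\cdot p_s\big)ds+g(\theta^{\nu_n},X_T)\Big]-\E\,u^\emptyset_t(X_t)\Big|\le c\sqrt h ,
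\end{equation}
where $\E^\beta$ refers to the whole drift.
\end{proposition}

\begin{proof}
(i) By Lemma \ref{cond}(i), the conditional law of $q(B_{t_{k+1}}-B_{t_k})$ given $\G_{t_k}$ lies in $\Pi_k$. Hence, almost surely, for all $x$,
\begin{equation}\label{jump}
\E\big[u^{\nu_{k+1}}_{t_{k+1}}(x)\mid\G_{t_k}\big]\le u^{\nu_k}_{t_{k+1}}(x).
\end{equation}
Both $X_{t_{k+1}}$ and the density of $P^{\check\beta}$ at time $t_{k+1}$ are functions of $X$ and $\nu_k$, so they are $\G_{t_k}$-measurable. It\^o's formula on the step and \eqref{jump} give
\[
\E^{\check\beta}u^{\nu_k}_{t_k}(X_{t_k})\ge\E^{\check\beta}\Big[\int_{t_k}^{t_{k+1}}f(\theta^n_s,X_s,\check\alpha_s)\,ds+u^{\nu_{k+1}}_{t_{k+1}}(X_{t_{k+1}})\Big].
\]
Now sum over $k$.

(ii) Using a finite net in $\Pi_k$, choose $Q^{\nu,x}\in\Q(t_k,0)$, Borel in $x$, which attains the supremum in \eqref{HJ} at $x$ up to $h^2$. At time $t_k$, draw the whole piece $(B_s-B_{t_k})_{t_k\le s\le t_{k+1}}$ from $Q^{\nu_k,X_{t_k}}$, using fresh randomness. Let $\mathbb F$ be generated by $(\mathbf X,B)$. By Lemma \ref{cond}(i) this is a basic scenario.

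The process $\mathbf X$ is also a Brownian motion in the larger filtration that reveals each piece when it is drawn. In that filtration the density at time $t_k$ is still $\F_{t_k}$-measurable. So a change of drift does not change the conditional law of the piece given $\F_{t_k}$, and
\[
\big|\E^\beta\big[u^{\nu_{k+1}}_{t_{k+1}}(X_{t_k})-u^{\nu_k}_{t_{k+1}}(X_{t_k})\big]\big|\le h^2 .
\]
In the larger filtration, $\nu_{k+1}$ is known at time $t_k$. For $k\le n-2$ we may therefore apply It\^o's formula to $u^{\nu_{k+1}}_{s+h}(X_s)$ on $[t_k,t_{k+1}]$:
\[
\E^\beta u^{\nu_{k+1}}_{t_{k+1}}(X_{t_k})=\E^\beta\Big[\int_{t_k}^{t_{k+1}}\big(H(\theta^n_{s+h},X_s,p_s)-\beta_s\cdot p_s\big)ds+u^{\nu_{k+1}}_{t_{k+2}}(X_{t_{k+1}})\Big].
\]
These relations telescope from $u^\emptyset_{t+h}(X_t)$ to $g(\theta^{\nu_n},X_{T-h})$. Replacing these two terms by $u^\emptyset_t(X_t)$ and $g(\theta^{\nu_n},X_T)$ costs $c\sqrt h$.
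\end{proof}

\section{The value along the path of a representative agent}

In this section $X$ is a $d$-dimensional $\mathbb F$-Brownian motion on $[t,T]$, and $\theta_s$ is continuous and adapted. The process $u_s$ is adapted, $\K$-valued, and left-continuous with right limits. Put $H_s(x)=H(\theta_s,x,Du_s(x))$ and
\begin{equation}\label{N}
N^\phi_s=\langle u_s,\phi\rangle+\int_t^s\Big(\tfrac12\langle u_r,\Delta\phi\rangle+\langle H_r,\phi\rangle\Big)dr,\qquad0\le\phi\in C_c^\infty(\R^d).
\end{equation}
Since $u_s$ may depend on $X$, the conditional law of $X_s$ given $u_s$ may be singular. Differentiability almost everywhere therefore says nothing about $u_s$ at $X_s$. The energy estimate in the next proof is in the spirit of Peng's monotonic limit theorem \cite{Peng99}.

\begin{proposition}\label{kink}
Suppose that every $N^\phi$ is a $\mathbb G$-supermartingale. Then $u_s$ is differentiable at $X_s$, $ds\otimes dP$-almost everywhere, and
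\begin{equation}\label{R}
R_s=u_s(X_s)+\int_t^sH_r(X_r)\,dr-\int_t^sDu_r(X_r)\cdot dX_r
\end{equation}
is a $\mathbb G$-supermartingale.
\end{proposition}

\begin{proof}
\emph{Step 1: smoothing.} For a smooth compactly supported probability density $\rho$, write $\varphi^\rho(x)=\int\varphi(x+y)\rho(y)\,dy$. For each $x$,
\[
N^\rho_s(x)=u^\rho_s(x)+\int_t^s\big(\tfrac12\Delta u^\rho_r+H^\rho_r\big)(x)\,dr
\]
is a $\mathbb G$-supermartingale, and it is bounded and Lipschitz in $x$. For a partition $(s_j)$ of a subinterval, put $X_j=X_{s_j}$ and $\xi^\rho_j=(N^\rho_{s_{j+1}}-N^\rho_{s_j})(X_{j+1})$. As $X_{j+1}$ is $\G_{s_j}$-measurable,
\[
k^\rho_j:=-\E[\xi^\rho_j\mid\G_{s_j}]\ge0 .
\]
It\^o's formula in $\mathbb F$, for the frozen function $u^\rho_{s_j}$, gives
\begin{align*}
\xi^\rho_j={}&u^\rho_{s_{j+1}}(X_{j+1})-u^\rho_{s_j}(X_j)-\int_{s_j}^{s_{j+1}}Du^\rho_{s_j}(X_r)\cdot dX_r\\
&+\int_{s_j}^{s_{j+1}}\Big(\big(\tfrac12\Delta u^\rho_r+H^\rho_r\big)(X_{j+1})-\tfrac12\Delta u^\rho_{s_j}(X_r)\Big)dr .
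\end{align*}
Define $R^\rho$ by \eqref{R} with $u^\rho,H^\rho$ in place of $u,H$. By left-continuity and bounded convergence, $\sum_j\xi^\rho_j$ tends in $L^2$ to the increment of $R^\rho$ as the mesh vanishes. So $R^\rho$ is a $\mathbb G$-supermartingale. For partitions of $[t,T]$,
\begin{equation}\label{mass}
\lim\E\sum_jk^\rho_j=\E[R^\rho_t-R^\rho_T]\le c,
\end{equation}
with $c$ independent of $\rho$.

\emph{Step 2: an energy estimate.} Let $\rho,\rho'$ be supported in $\{|y|\le2\epsilon\}$, where $\epsilon\le1$. Put $w=u^\rho-u^{\rho'}$ and $\eta=H^\rho-H^{\rho'}$. Then $|w|\le c\epsilon$ and $|\eta|\le c$. The inequality $a^2-a'^2\ge2a'(a-a')$ and conditioning on $\G_{s_j}$ give
\[
\E\big[(w_{s_{j+1}}^2-w_{s_j}^2)(X_{j+1})\big]\ge-c\epsilon\,\E[k^\rho_j+k^{\rho'}_j]
-\E\int_{s_j}^{s_{j+1}}\big(w_{s_j}(\Delta w_r+2\eta_r)\big)(X_{j+1})\,dr .
\]
By It\^o's formula,
\[
\E\big[w_{s_j}^2(X_{j+1})-w_{s_j}^2(X_j)\big]=\E\int_{s_j}^{s_{j+1}}\big(|Dw_{s_j}|^2+w_{s_j}\Delta w_{s_j}\big)(X_r)\,dr .
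\]
Add these, sum over $j$, and let the mesh vanish. The Laplacian terms cancel, and \eqref{mass} yields
\begin{equation}\label{energy}
\E\int_t^T|Du^\rho_r-Du^{\rho'}_r|^2(X_r)\,dr\le c\epsilon .
\end{equation}

\emph{Step 3: kinks.} Let $v$ be a coordinate vector. Take $\rho$ and $\rho'$ supported within distance $\epsilon^2$ of $\epsilon v$ and $-\epsilon v$, respectively. For $u\in\K$ and $p\in\partial u(x)$, semiconvexity gives $(Du(x+y)-p)\cdot y\ge-\kappa|y|^2$. Hence
\[
v\cdot(Du^\rho-Du^{\rho'})(x)\ge\max_{p,p'\in\partial u(x)}v\cdot(p-p')-c\epsilon .
\]
Letting $\epsilon\to0$ in \eqref{energy} shows that $\partial u_r(X_r)$ is a single point almost everywhere. This is the first claim.

Now let the support of $\rho$ shrink to $0$. By \eqref{grad}, $Du^\rho_r(X_r)\to Du_r(X_r)$ and $H^\rho_r(X_r)\to H_r(X_r)$ boundedly almost everywhere. Thus $R^\rho_s\to R_s$ in $L^2$, which proves the second claim.
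\end{proof}

\section{Existence of equilibria}

\begin{theorem}\label{exist}
Assume {\rm(H1)} and {\rm(H2)}. For every $T>0$ there is a weak equilibrium that starts from every $\theta\in\Theta$. Its signal space is the set $\K$ of Lemma \ref{semi}, and its feedback is
\[
\hat\alpha((\theta,u),x)=\hat a(\theta,x,Du(x)).
\]
For every $e=(\theta,u)\in E$ and every $x$, there is a scenario $P^*$ at $(e,x)$ such that
\begin{equation}\label{saddle}
J(\hat\alpha,P)\le u(x)\le J(\alpha,P^*)
\end{equation}
for all strategies $\alpha$ and all scenarios $P$ at $(e,x)$.
\end{theorem}

\begin{proof}
\emph{Step 1: states and priors.} Let $E_n$ be the set of points $(t,z,m,u^\emptyset_t)$ given by all solutions of \eqref{HJ}--\eqref{FP} with step $T/n$, from all roots. The restriction of a solution to a subtree is a solution. Hence
\begin{equation}\label{hered}
(\theta^\nu,u^\nu_{t_k})\in E_n\quad\text{for every node $\nu$ of level $k$}.
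\end{equation}
Define the closed set
\[
E=\bigcap_{n_0\ge1}\overline{\bigcup_{n\ge n_0}E_n}.
\]
By Proposition \ref{tree} and the compactness of $\K$, it has a point above every $\theta$. By \eqref{terminal}, its points at time $T$ satisfy $u=g(\theta,\cdot)$.

For $e\in E$, let $\PP(e)$ be the set of all laws of public paths from $e$ such that, in the filtration of the path:
\begin{itemize}
\item[(a)] $B$ is a $\Gamma$-martingale;
\item[(b)] the equation in (E3) holds almost surely;
\item[(c)] every $N^\phi$ in \eqref{N} is a supermartingale.
\end{itemize}
Staying in $E$ and satisfying (b) are Borel properties of the path, and they are preserved by restriction and concatenation. By \eqref{Gmart} and left-continuity, (a) and (c) amount to countably many supermartingale inequalities. It suffices to use countable dense sets of $M$ and $\phi$, and rational times together with the endpoints. So $\PP$ has a Borel graph, and the conditions pass to regular conditional laws. A process that is a supermartingale on $[t,s]$ and on $[s,T]$ is one on $[t,T]$, so the conditions also survive pasting. This proves (E1), (E3) and the first part of (E2).

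The remaining claims are trivial if $t=T$. Fix $e=(t,z,m,u)\in E$ with $t<T$, and $x\in\R^d$. Along a subsequence, choose tree solutions whose root states converge to $e$. Denote the root time and root noise by $t^n$ and $z^n$.

\medskip
\emph{Step 2: limits of basic scenarios are scenarios.} Let $(X^n,B^n)$ be any basic scenarios starting from $(x,z^n)$ at time $t^n$. Form $\theta^n,m^n,u^n$ as in Section 3.2, and extend all processes as constants before $t^n$. We claim that a subsequence of $(X^n,B^n,m^n,u^n)$ converges in law to a scenario at $(e,x)$. The convergence is uniform for the first three components and in Lebesgue measure for the last.

The pair $(X^n,B^n)$ is tight by the moment bounds. The flows $m^n$ are uniformly $\frac12$-H\"older with values in a fixed compact set. Define $N^{n,\phi}$ by \eqref{N} with $(t^n,\theta^n,u^n)$. By \eqref{HJ} it is constant on each step. By \eqref{jump}, its jump just after $t_{k+1}$ has nonpositive mean given $\G_{t_k}$. Thus, for $t^n+h\le r<s$,
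\begin{equation}\label{approxsuper}
\E[N^{n,\phi}_s-N^{n,\phi}_r\mid\G_{r-h}]\le0,\qquad
\E[N^{n,\phi}_s-N^{n,\phi}_{t^n}\mid X^n]\le0 .
\end{equation}
Also, in the filtration of the nodes, $\langle u^n_{s+},\phi\rangle$ is a uniformly bounded supermartingale plus a uniformly Lipschitz process.

We use the criterion of Meyer and Zheng \cite[Theorem 4]{MZ}: uniformly bounded real processes with uniformly bounded conditional variation have a subsequence that converges in law, for convergence in measure, to a c\`adl\`ag process. Apply it to countably many $\phi$ that separate the points of the compact set $\K$. By Skorokhod's representation and a further extraction, we may assume almost sure convergence to a limit $(X,B,m,\bar u)$ with $\bar u$ c\`adl\`ag. Put $u_t=u$ and $u_s=\bar u_{s-}$ for $s>t$. By \eqref{close} we may also assume that $\theta^n_s\to\theta_s=(s,B_s,m_s)$ uniformly. Finally, we may assume that $u^n_s\to u_s$ almost surely for every $s$ in a set $I\subset(t,T]$ of full measure.

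For $s\in I$, \eqref{hered} and the last claim of Lemma \ref{semi} give $e_s\in E$. Since $E$ is closed and the path is left-continuous, this holds for all $s$.

By Girsanov's theorem and the Cauchy--Schwarz inequality, $m^n_s(O)\le c(s-t^n)^{-d/4}|O|^{1/2}$ for open sets $O$. So $m_s$ is absolutely continuous for $s>t$, and $u_s$ is differentiable $m_s$-almost everywhere. By \eqref{grad} and the extended continuous mapping theorem, for $s\in I$ and test functions $\varphi$,
\[
\int D\varphi\cdot\hat b(\theta^n_s,\cdot,Du^n_s)\,dm^n_s\longrightarrow\int D\varphi\cdot\hat b(\theta_s,\cdot,Du_s)\,dm_s .
\]
This gives (b).

In the same way, $N^{n,\phi}_s\to N^\phi_s$ boundedly for $s\in I$, and $N^{n,\phi}_{t^n}\to N^\phi_t$. Take $r<s$ in $I$. Let $\Phi\ge0$ be a bounded continuous function of the whole path $X$ and of finitely many $e_{r_i}$, with $r_i\in I$ and $r_i<r$. Then \eqref{approxsuper} gives $\E[\Phi(N^\phi_s-N^\phi_r)]\le0$. By left-continuity this extends to all $t<r<s\le T$, and such $\Phi$ generate $\G_r$. The second inequality in \eqref{approxsuper} covers $r=t$. So (c) holds in $\mathbb G$.

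The same argument, with Lemma \ref{cond}(i), \eqref{Gmart} and the fourth moment bound, gives (a) in $\mathbb G$. With $\Phi$ depending on $X$ only up to time $r$, it shows that $X$ is a Brownian motion in the joint filtration. Since (a) and (c) are countably determined, the conditional law of the public path given $X$ lies in $\PP(e)$ almost surely. The claim follows. The unconditional law of the public path lies in $\PP(e)$ as well.

\medskip
\emph{Step 3: every volatility remains possible.} Let $Q\in\Q(t,z)$. Take a $\Gamma$-martingale $\tilde B$ on $[0,T]$ such that $(z+\tilde B_s-\tilde B_t)_{s\ge t}$ has law $Q$. Apply Step 2 with $B^n_s=z^n+\tilde B_s-\tilde B_{t^n}$ and an independent $X^n$. The limit is an element of $\PP(e)$ under which $B$ has law $Q$. This completes (E2).

\medskip
\emph{Step 4: the worst case.} Apply Step 2 to the scenarios of Proposition \ref{verif}(ii), and call the limit $P^*$. Proposition \ref{kink} applies to every scenario at $(e,x)$. So under $P^*$ the function $u_s$ is differentiable at $X_s$ almost everywhere. The shifted paths $u^n_{\cdot+h}$ also converge to $u$ in measure. By \eqref{grad},
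\[
Du^n_{s+h}(X^n_s)\longrightarrow Du_s(X_s)\quad\text{in $ds\otimes dP$-measure}.
\]
We can now pass to the limit in \eqref{greedy} with zero drift:
\[
u(x)=\E^{P^*}\Big[\int_t^TH_s(X_s)\,ds+g(\theta_T,X_T)\Big].
\]
As $u_T=g(\theta_T,\cdot)$, this says $\E^{P^*}R_T=R_t$. Hence $R$ is a $\mathbb G$-martingale under $P^*$.

\medskip
\emph{Step 5: optimality.} For any scenario $P$ and strategy $\alpha$, formula \eqref{R} gives
\[
J(\alpha,P)=u(x)+\E^\beta[R_T-R_t]+\E^\beta\int_t^T\big(f(\theta_s,X_s,\alpha_s)+\beta_s\cdot Du_s(X_s)-H_s(X_s)\big)ds .
\]
The integrand is nonnegative, and it vanishes for $\hat\alpha$. By Proposition \ref{kink} and Lemma \ref{cond}(ii), the middle term is nonpositive, and it vanishes for $P^*$. This proves \eqref{saddle}, and therefore (E4).
\end{proof}

\section{Asymptotic Nash property}

We return to the finite game of Section 2.1, in which only the volatility is ambiguous and there is no signal.

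\begin{theorem}\label{nash}
Assume {\rm(H1)} and {\rm(H2)}, and let $b$ be Lipschitz in $m$ for $\dd$, uniformly in the other variables. For every $m_0$ and $\varepsilon>0$, there are $n$, $N_0$ and a solution of \eqref{HJ}--\eqref{FP} with root $(0,0,m_0)$ such that the decentralized strategies
\[
\check\alpha^j_s=\hat a\big(\theta^n_s,X^j_s,Du^n_s(X^j_s)\big),\qquad j=1,\dots,N,
\]
form an $\varepsilon$-Nash equilibrium for every $N\ge N_0$.
\end{theorem}

\begin{proof}
Fix a tree solution for each $n$. Let $P$ be any basic scenario, and let $\alpha$ be a profile in which every agent $j\ne i$ uses $\check\alpha^j$. We write $\delta$ for nonnegative numbers, independent of $P$, $i$ and $\alpha^i$, such that $\lim_n\limsup_N\delta=0$.

\emph{Step 1: the adversary cannot distort the population.} Put $D_s=\dd(\mu^N_s,m^n_s)$. We show that
\begin{equation}\label{chaos}
\sup_s\E^\alpha D_s^2\le\delta,
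\end{equation}
by the relative entropy method, as in \cite{JW}. Let $\bar P$ be the measure under which every $X^j$ has the drift $\check\beta^j$ of \eqref{strategy}, and let $\bar W^j$ be the corresponding Brownian motions.

Along the branch of a fixed leaf $\ell$, this drift is a bounded Borel function of $(s,x)$. Such an equation has a pathwise unique strong solution \cite{Ver}. Let $X^{j,\ell}$ be the solution driven by $(X^j_0,\bar W^j)$. For fixed $\ell$ these processes are independent, and their marginal flow is that of the branch. Since $\nu_k$ is known at time $t_k$, pathwise uniqueness on successive steps gives $X^j=X^{j,\ell}$ on $\{\nu_n=\ell\}$. So $D_s\le\max_\ell D^\ell_s$, where $D^\ell_s$ is the distance between the empirical measure of the $X^{j,\ell}_s$ and their common law.

By the law of large numbers on path space, $\epsilon_N=\sup_{\ell,s}\bar\E D^\ell_s\to0$ for fixed $n$. The bounded differences inequality gives $\bar P(D^\ell_s>\epsilon_N+r)\le e^{-Nr^2/2}$. Therefore
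\[
\bar\E\,e^{ND_s^2/8}\le2|\Lambda|^ne^{N\epsilon_N^2/4}.
\]
The relative entropy of $P^\alpha$ with respect to $\bar P$ on $\F_s$ is half the expected squared $L^2$ distance of the drifts. By \eqref{close} and the Lipschitz assumption, it is at most $c+cN(\delta+\int_0^s\E^\alpha D_r^2\,dr)$. The entropy inequality gives
\[
\frac N8\E^\alpha D_s^2\le c+cN\Big(\delta+\int_0^s\E^\alpha D_r^2\,dr\Big)+\log(2|\Lambda|^n)+\frac{N\epsilon_N^2}4 .
\]
Gronwall's lemma yields \eqref{chaos}. By \eqref{close}, \eqref{chaos} and uniform continuity, we may now replace $\theta^N_s$ by $\theta^n_s$ or $\theta^n_{s+h}$ in $b$, $f$ and $H$ (for $|p|\le L$), and $\theta^N_T$ by $\theta^{\nu_n}$ in $g$. Each replacement has mean error $\delta$ under $P^\alpha$.

\emph{Step 2: the cost of conforming.} Let $\alpha=\check\alpha$. Obtain $P'$ from $P^\alpha$ by changing only the drift of $X^i$, to $\check\beta^i$. The relative entropy of $P^\alpha$ with respect to $P'$ is at most $\delta$. By Pinsker's inequality, so is their total variation distance. If the drift of $X^i$ is removed altogether, $(X^i,B)$ is a basic scenario. Proposition \ref{verif}(i) therefore bounds the expected tree cost under $P'$. The costs are bounded and $P$ is arbitrary, so
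\[
J_i^{\rm wo}(\check\alpha)\le\langle m_0,u^\emptyset_0\rangle+\delta .
\]

\emph{Step 3: the cost of deviating.} Let $\alpha^i$ be arbitrary. Take the scenario of Proposition \ref{verif}(ii) with $X=X^i$, and put $\beta_s=b(\theta^N_s,X^i_s,\alpha^i_s)$. By the definition of $H$,
\[
f(\theta^N_s,X^i_s,\alpha^i_s)\ge H(\theta^N_s,X^i_s,p_s)-\beta_s\cdot p_s .
\]
Step 1 and \eqref{greedy} give $J_i^{\rm wo}(\alpha)\ge\langle m_0,u^\emptyset_0\rangle-\delta$. Compare with Step 2, and choose first $n$ and then $N_0$ large.
\end{proof}

\section{Failure of uniqueness under monotonicity}

When the law of the noise is known, a cost that does not depend on the agent's state or action has no effect on its behavior. Under uncertainty such a cost selects the worst case, and fears can be self-fulfilling.

\begin{theorem}\label{nonunique}
Let $d=d_0=1$, $T=2$ and $0\le\underline\gamma<\overline\gamma$. Let $\Gamma_t=\{0\}$ for $t<1$ and $\Gamma_t=[\underline\gamma,\overline\gamma]$ for $t\ge1$. Take $A=[-1,1]$, $b=(1-t)^+a$ and $f=a^2/2$. There is a terminal cost $g$ such that {\rm(H1)} and {\rm(H2)} hold,
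\[
\int\big(g((T,z,m),x)-g((T,z,m'),x)\big)\,(m-m')(dx)>0\quad\text{for all $z$ and all }m\ne m',
\]
and two signal-free equilibria with different flows start from $(0,0,\delta_{\pi/2})$.
\end{theorem}

\begin{proof}
Fix $\gamma_0\in(\underline\gamma,\overline\gamma)$ and put $\zeta(z)=\cos z-e^{-\gamma_0/2}$. Let $\zeta^+$ and $\zeta^-$ be the maximum and minimum of $\E\zeta(B_2)$ over $\Q(0,0)$. Constant volatilities show that $\zeta^-<0<\zeta^+$. Put $k(m,x)=\int e^{-(x-y)^2}m(dy)$. This coupling takes values in $[0,1]$ and is strictly monotone.

Consider the two ordinary games, without common noise, with terminal costs
\[
\tfrac12\zeta^\pm\cos x+\epsilon k(m,x).
\]
By the fixed point argument of Proposition \ref{tree}, each has an equilibrium flow $m^\pm$ from $\delta_{\pi/2}$, with a feedback $\alpha^\pm$ that is optimal from every $(t,x)$. Starting from $\pi/2$, the control equal to a constant $a$ on $[0,1]$ and to $0$ afterwards costs at most
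\[
\tfrac12a^2-\tfrac12\zeta^\pm e^{-1}\sin(a/2)+\epsilon .
\]
This is negative if $a$ is small with the sign of $\zeta^\pm$, and $\epsilon>0$ is then small. So the optimal cost is negative, and $y^\pm=\langle m^\pm_2,\cos\rangle$ satisfies $\zeta^\pm y^\pm<0$. Hence $y^+<0<y^-$.

Choose a smooth function $\psi$ with $\psi(y^\pm)=\pm1$, and set
\[
g((T,z,m),x)=\Big(\tfrac12\cos x+\psi(\langle m,\cos\rangle)\Big)\zeta(z)+\epsilon k(m,x).
\]
The term containing $\psi$ does not depend on $x$, so $g$ is strictly monotone.

Let $E^\pm=\{(t,z,m^\pm_t):z=0\text{ if }t<1\}$, and let the priors be the laws of $(B,m^\pm)$ under $\Q(t,z)$. With the feedback $\alpha^\pm$, conditions (E1)--(E3) hold. For $t\ge1$ the control has no effect on the state, so $\alpha^\pm=0$ is optimal.

For $t<1$, we may likewise assume that the control vanishes after time $1$. Since $B=0$ until then, the control and its density are functions of $X$. The factor $\frac12\cos X_2\pm1$ has the sign $\pm$, so in every scenario
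\[
\E\big[(\tfrac12\cos X_2\pm1)\zeta(B_2)\mid X\big]\le(\tfrac12\cos X_2\pm1)\zeta^\pm .
\]
Equality holds when $B$ is independent of $X$ and has the extremal law. The robust cost is thus the cost of the corresponding ordinary game plus a constant. So $\alpha^\pm$ satisfies (E4).
\end{proof}

\section{Concluding remarks}

For bounded drift-controlled models satisfying (H1) and (H2), we have shown that weak mean field equilibria exist on any horizon when the volatility of the common noise is uncertain. For drifts Lipschitz in the measure, large finite games have decentralized approximate equilibria. Two questions remain open. We do not know whether the signal in Theorem \ref{exist} can be removed, or at least given an unambiguous law. We have also not treated a common noise coefficient that depends on the state or the control, as it does in \cite{HWY}.

\end{document}
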